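\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theorembodyfont{\rmfamily}
\newtheorem{rem}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\par\medskip}

\def\bbe{{\mathbb E}}
\def\bbp{{\mathbb P}}
\def\bbr{{\mathbb R}}
\def\bX{{\bf X}}
\def\Var{\mathop{\rm Var}\nolimits}

\begin{document}
\title{A Criterion for Dimension Free Concentration of Infinitely Divisible Laws with a Smoothing Component}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a L\'evy process in $\bbr^m$ with a nondegenerate Gaussian part, or with radially spread small jumps, we characterize the times at which independent copies have dimension free concentration for all Lipschitz functions, leaving only one critical time undecided. For such processes on the line, the weakest sufficient moment condition on the large jumps is the integrability of $e^{c|u|\log|u|}$ for some $c>0$. Under it we prove the two rate inequality at the mean sought by Houdr\'e and Reynaud-Bouret, with a constant depending on the law. For $m\ge2$ and a nondegenerate Gaussian part, the threshold is $e^{c\|u\|^2}$.
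\end{abstract}

This note asks which infinitely divisible (i.d.) laws lead to dimension free concentration for arbitrary Lipschitz functions. Houdr\'e and Reynaud-Bouret \cite{hr} bounded the deviations of a Lipschitz function of $d$ independent i.d.\ variables beyond its mean plus a term of order $\sqrt d$. They closed by asking for an inequality at the mean itself, with two rates and free of $d$. The exponential moments which they assumed turn out not to be enough, even for smooth laws and convex functions. Under a smoothing hypothesis, Theorem~\ref{main} identifies what is needed, up to an arbitrarily small change of convolution power. Optimal moment conditions and the requested inequality are then derived from it.

Let $(X_t)_{t\ge0}$ be a L\'evy process in $\bbr^m$ with $X_1\sim ID(\gamma,A,\nu)$ and $\nu\not\equiv0$, that is,
$$\bbe e^{i\langle z,X_t\rangle}=\exp t\left\{i\langle z,\gamma\rangle-\frac{\langle Az,z\rangle}2+\int\left(e^{i\langle z,u\rangle}-1-i\langle z,u\rangle{\bf 1}_{\|u\|\le1}\right)\nu(du)\right\}.$$
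Norms are Euclidean, $B(x,r)$ is a closed ball, and $E^r$ is the closed $r$-neighborhood of a set $E$. The letters $c,C$ stand for positive constants which may change from line to line and never depend on $d$. Test functions are $C^1$ and bounded, with bounded gradient.

Given a random vector $X$ in $\bbr^m$, let $\bX\in(\bbr^m)^d$ consist of $d$ independent copies of $X$. The iid setting of \cite{hr} is $m=1$, $A=0$. We say that $X$ \emph{concentrates} if there is an $r$ such that, for all $d$, $\bbp(\bX\in E)\ge1/2$ implies $\bbp(\bX\in E^r)\ge3/4$. By Gozlan, Roberto and Samson \cite{grs}, this weak property is equivalent to the Poincar\'e inequality
\begin{equation}\label{poinc}
\Var f(X)\le C\,\bbe\|\nabla f(X)\|^2,
\end{equation}
which is classically implied by the Cheeger inequality
\begin{equation}\label{cheeger}
\bbe|f(X)-\bbe f(X)|\le C\,\bbe\|\nabla f(X)\|.
\end{equation}
Call $f:(\bbr^m)^d\to\bbr$ \emph{$(a,b)$-Lipschitz} if $|f(x)-f(y)|$ is at most $a\|x-y\|$ and at most $b\sum_k\|x_k-y_k\|$. By Bobkov and Ledoux \cite{bl}, \eqref{poinc} gives for all such $f$ the inequality found by Talagrand \cite{t1} for the exponential law,
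\begin{equation}\label{tworate}
\bbp(f(\bX)-\bbe f(\bX)\ge x)\le e^{-c\min(x/b,\;x^2/a^2)},\qquad x>0.
\end{equation}

A Poisson variable does not satisfy \eqref{poinc}, so some smoothing is required. Our hypothesis is the following.
\begin{itemize}
\item[(S)] Either $A$ is invertible, or $\nu\ge\int\!\int_0^1\delta_{r\xi}\,dr\,\pi(d\xi)$ for some finite measure $\pi$ on $B(0,1)\setminus\{0\}$ which is not carried by a proper linear subspace.
\end{itemize}
For $m=1$, this means that $A>0$, or that $\nu$ dominates a positive multiple of Lebesgue measure on an interval with endpoint $0$. Every nondegenerate self-decomposable law on the line satisfies (S). No restriction is placed on the large jumps, and they may be atomic or lacunary. What matters about them is expressed, for $s>0$, by the next condition.
\begin{itemize}
\item[$({\rm J}_s)$] There exist $c>0$ and $C\ge2$ such that
$$\nu(B(x,1))\le Ce^{-cr}\,\bbp(\|X_s-x\|\le r)\qquad\mbox{whenever }C\le r\le\|x\|.$$
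\end{itemize}
In words, coming within distance $r$ of $x$ must be exponentially more likely than jumping straight to $x$. We set
$$t_c=\inf\{s>0:({\rm J}_s)\mbox{ holds}\}\in[0,+\infty].$$

We begin with a consequence of the variance inequality of \cite{chen,hpas}, which states that for $W\sim ID(\gamma_W,A_W,\nu_W)$,
\begin{equation}\label{nonlocal}
\Var g(W)\le\bbe\left[\langle A_W\nabla g(W),\nabla g(W)\rangle+\int(g(W+u)-g(W))^2\nu_W(du)\right].
\end{equation}
The iteration in the proof is that of Gromov and Milman \cite{gm}.

\begin{lem}\label{growth}
Let $W$ be i.d., with L\'evy measure carried by $B(0,R)$, $R\ge1$. There exist $c,C$, depending only on an upper bound for $\bbe\|W\|^2$, such that
$$\bbp(W\in E)\le Ce^{-cr/R}\,\bbp(W\in E^r)$$
for all $r\ge0$ and all Borel sets $E\subset\{w:\|w\|\ge r\}$. The same holds, with $R=1$ and constants depending on the law, for any $W$ satisfying \eqref{poinc}.
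\end{lem}

\begin{proof}
Let $\mu$ be the law of $W$, let $E$ be any Borel set and let $H=2R+5\le7R$. Take a smooth 1-Lipschitz function $g$ equal to $1$ on $E^{R+1}$ and to $0$ outside $E^{R+4}$. The bracket in \eqref{nonlocal} vanishes unless $W\in E^H\setminus E$, and it never exceeds $v=1+\bbe\|W\|^2$. Hence
$$\mu(E)(1-\mu(E^H))\le v\,(\mu(E^H)-\mu(E)).$$
Under \eqref{poinc}, the same holds with $v$ equal to one plus the Poincar\'e constant. Thus $\mu(E^H)\le1/2$ implies $\mu(E^H)\ge(1+1/(2v))\mu(E)$. By iteration, the desired inequality holds for every $E$ with $\mu(E^r)\le1/2$.

Choose $K$, by Chebyshev's inequality, so that $\mu(\|w\|\ge K)\le1/2$. Applied to the sets $\{\|w\|\ge K+r\}$, the case just proved gives $\mu(\|w\|\ge r)\le Ce^{-cr/R}$. This settles the case $\mu(E^r)>1/2$.
\end{proof}

Here is our main result.

\begin{thm}\label{main}
Assume {\rm (S)}, and let $0<s<t$.
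\begin{itemize}
\item[{\rm (i)}] If $X_s$ concentrates, then $({\rm J}_s)$ holds.
\item[{\rm (ii)}] If $({\rm J}_s)$ holds, then $X_t$ satisfies the Cheeger inequality \eqref{cheeger}.
\end{itemize}
Consequently, $X_t$ does not concentrate if $0<t<t_c$. If $t>t_c$, it satisfies \eqref{tworate} for every $d$ and every $(a,b)$-Lipschitz function.
\end{thm}

\begin{proof}
\emph{Step 1: proof of} (i). Let $K$ be such that $X_s$, deprived of its jumps of norm at least $1$, lies in $B(0,K)$ with probability at least $1/2$. Considering the event that there is exactly one such jump, and that it lies in $B(x,1)$, we get
\begin{equation}\label{onejump}
\nu(B(x,1))\le C\,\bbp(\|X_s-x\|\le K+1),\qquad\|x\|\ge2.
\end{equation}
For $2(K+1)\le r\le\|x\|$, apply Lemma~\ref{growth} to $X_s$ and $E=B(x,K+1)$, with $r/2$ in place of $r$. This gives $({\rm J}_s)$.

\smallskip
\emph{Step 2: a large jump can be imitated by more frequent jumps.} From now on assume $({\rm J}_s)$. The choice $r=\|x\|$ shows that $\int\|u\|^2\nu(du)<+\infty$. By (S), the increment $X_t-X_s$ has an independent summand $Y$ which is either a nondegenerate Gaussian vector, or compound Poisson with L\'evy measure $(t-s)\int\!\int_0^1\delta_{r\xi}\,dr\,\pi(d\xi)$. Write, in law, $X_t=Y+Z$, with $Z$ i.d.\ and independent of $Y$.

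Tile $\bbr^m$ by half-open cubes of diameter $1$, called cells. Let $R$ be large. The constants in this step and the next do not depend on $R$. Let $\nu_R$ be the restriction of $\nu$ to $\{\|u\|>R\}$, and let $\theta(u)$ be the $\nu_R$-measure of the cell containing $u$. Denote by $\Sigma(\eta)$ the sum of the points of a finite configuration $\eta$. In law,
$$Z=V+\Sigma(\eta),\qquad X_s=V_0+\Sigma(\eta'),\qquad V=V_0+V_1.$$
Here $\eta$ and $\eta'$ are Poisson processes with intensities $t\nu_R$ and $s\nu_R$, the vectors $V_0,V_1$ are i.d.\ with jumps bounded by $R$, and these four objects are independent. The second moments of $V_0$ and $V_1$ are bounded uniformly in $R$.

We claim that, for $R$ large and all $z$ with $\|z\|>R$,
\begin{equation}\label{imitate}
\theta(z)\le Ce^{-cR}\,\bbp\left(\|X_s-z\|\le R,\ \theta(u)>\theta(z)\mbox{ for all }u\in\eta'\right).
\end{equation}
Without the constraint on $\eta'$, this follows from $({\rm J}_s)$. By the Mecke formula \cite[Theorem 4.1]{lp}, the probability that $\|X_s-z\|\le R$ while the constraint fails is at most
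$$s\,\bbe\,\nu_R\{u:\theta(u)\le\theta(z),\ \|X_s+u-z\|\le R\}\le CR^m\theta(z),$$
since a ball of radius $R$ meets at most $CR^m$ cells. Once multiplied by $Ce^{-cR}$, this term is at most $\theta(z)/2$ and can be absorbed on the left. This proves \eqref{imitate}.

\smallskip
\emph{Step 3: replacing the most frequent jump.} Let $Q$ be a cell containing a point $x$ with $\|x\|>R^2+1$. Lemma~\ref{growth}, applied to $V$ conditionally on $\eta$ with $r=R^2$, gives
\begin{equation}\label{Vlarge}
\bbp(Z\in Q,\ \|V\|>R^2)\le Ce^{-cR}\,\bbp(\|Z-x\|\le R^2+1).
\end{equation}
If $Z\in Q$ and $\|V\|\le R^2$, then $\|\Sigma(\eta)-x\|\le R^2+1$. So $\eta$ is not empty, and one of its points maximizes $\theta$. Let $M(\eta)=\max_{u\in\eta}\theta(u)$, with $M(\emptyset)=0$. The Mecke formula gives
$$\bbp(Z\in Q,\ \|V\|\le R^2)\le t\,\bbe\,\nu_R(E_\eta),$$
where
$$E_\eta=\{u:\|u\|>R,\ \theta(u)\ge M(\eta),\ \|\Sigma(\eta)+u-x\|\le R^2+1\}.$$
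If $E_\eta$ is not empty, let $z$ maximize $\theta$ on it. Then $\nu_R(E_\eta)\le CR^{2m}\theta(z)$ and $\theta(z)\ge M(\eta)$. We bound $\theta(z)$ by \eqref{imitate} and then add $V_1$, whose norm is at most $R$ with probability at least $1/2$. This yields
\begin{equation}\label{Vsmall}
\bbp(Z\in Q,\ \|V\|\le R^2)\le CR^{2m}e^{-cR}\,\bbp\left(\|V+\Sigma(\eta+\eta')-x\|\le(R+1)^2,\ \Omega\right),
\end{equation}
where $\Omega$ is the event that $\theta(u')>\theta(u)$ for all $u'\in\eta'$ and $u\in\eta$.

The superposition $\eta+\eta'$ has intensity $(t+s)\nu_R$, which is too large, but the event $\Omega$ compensates for this. Given $\eta+\eta'$, with $n$ points say, each point belongs to $\eta'$ independently with probability $s/(t+s)$. For each $j$, at most one choice of $j$ points for $\eta'$ is compatible with $\Omega$. Hence
$$\bbp(\Omega\mid\eta+\eta')\le\sum_{j=0}^n\frac{s^jt^{n-j}}{(t+s)^n}\le\frac t{t-s}\left(\frac t{t+s}\right)^n.$$
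Now $e^{s\nu_R(\bbr^m)}(t/(t+s))^n$ is the density of the law of $\eta$ with respect to that of $\eta+\eta'$. The last probability in \eqref{Vsmall} is therefore at most $\frac t{t-s}\bbp(\|Z-x\|\le(R+1)^2)$. Together with \eqref{Vlarge}, we get
$$\bbp(Z\in Q)\le CR^{4m}e^{-cR}\max_{Q'}\bbp(Z\in Q'),$$
where $Q'$ runs over the cells meeting $B(x,(R+1)^2)$. Fix $R$ so large that the factor in front is at most $1/2$, and let $\rho$ be the law of $Z$. We have shown that, with finitely many exceptions, each cell $Q$ can be assigned a cell $Q'$, at a uniformly bounded distance, such that
\begin{equation}\label{double}
\rho(Q')\ge2\rho(Q).
\end{equation}

\smallskip
\emph{Step 4: the smoothing summand.} We check two properties of $Y$. It satisfies \eqref{cheeger}, and for each $L$ the laws of $Y$ and $Y+w$ have a common part whose mass is bounded below uniformly in $\|w\|\le L$. Both are classical for a nondegenerate Gaussian vector.

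In the other case $Y=S_N$, where $S_k=\sum_{i\le k}U_i\xi_i$. Here $N$ is a Poisson variable, the $U_i$ are uniform on $[0,1]$, the $\xi_i$ have law proportional to $\pi$, and all are independent. We have
$$\bbe|f(S_k)-f(S_{k-1})|\le\bbe\int_0^1\|\nabla f(S_{k-1}+r\xi_k)\|\,dr=\bbe\|\nabla f(S_k)\|.$$
Since $\bbp(N\ge k)\le e^{\bbe N}\bbp(N=k)$, it follows that
$$\bbe|f(Y)-f(0)|\le\sum_{k\ge1}\bbp(N\ge k)\,\bbe\|\nabla f(S_k)\|\le e^{\bbe N}\,\bbe\|\nabla f(Y)\|,$$
which gives \eqref{cheeger}. Next, there are $p,\varepsilon>0$ such that, with probability $p$, the matrix with columns $\xi_1,\dots,\xi_m$ has an inverse of norm at most $1/\varepsilon$. Given such a matrix, $S_m$ is uniform on a parallelepiped. So for $\|w\|\le\varepsilon/(2m)$, the laws of $S_m$ and $S_m+w$ share a mass of at least $p/2$. Cutting a vector $w$ of norm at most $L$ into $n=\lceil2mL/\varepsilon\rceil$ equal pieces, we see that the laws of $Y$ and $Y+w$ share a mass of at least $\bbp(N=nm)(p/2)^n$.

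\smallskip
\emph{Step 5: proof of} (ii). Let $F(y)=\bbe f(y+Y)$ and $D(y)=\bbe\|\nabla f(y+Y)\|$. By Step 4, $\bbe|f(y+Y)-F(y)|\le CD(y)$. Integrating $|F(y)-F(y')|\le|f-F(y)|+|f-F(y')|$ against the common part of the laws of $y+Y$ and $y'+Y$ gives
\begin{equation}\label{local}
|F(y)-F(y')|\le C_L(D(y)+D(y')),\qquad\|y-y'\|\le L.
\end{equation}
For a cell $Q$ of positive mass, let $F_Q$ and $D_Q$ be the $\rho$-averages of $F$ and $D$ over $Q$. Form the chain $Q_0=Q$, $Q_{k+1}=Q_k'$. By \eqref{double} it stops, at one of the finitely many exceptional cells of positive mass. Fix one of these, $Q_*$. Averaging \eqref{local}, we obtain
$$\frac1{\rho(Q)}\int_Q|F-F_{Q_*}|\,d\rho\le C\Big(D_{Q_*}+\sum_{k\ge0}D_{Q_k}\Big).$$
For a given cell $P$, at most $C(k+1)^m$ cells $Q$ have $Q_k=P$, and each of them has $\rho(Q)\le2^{-k}\rho(P)$. Multiplying by $\rho(Q)$ and summing,
$$\int|F-F_{Q_*}|\,d\rho\le CD_{Q_*}+C\sum_{k\ge0}\frac{(k+1)^m}{2^k}\sum_P\rho(P)D_P\le C\int D\,d\rho.$$
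Since also $\bbe|f(Y+Z)-F(Z)|\le C\int D\,d\rho$, and $\int D\,d\rho=\bbe\|\nabla f(X_t)\|$, the inequality \eqref{cheeger} follows.
\end{proof}

On the line, the same time $t_c$ governs convex functions, and for them no smoothing is needed.

\begin{cor}\label{convex}
Let $m=1$, without assuming {\rm (S)}, and let $\bX$ consist of $d$ independent copies of $X_t$. The supremum of $\Var f(\bX)$, over all $d$ and all convex 1-Lipschitz $f$, is finite if $t>t_c$ and infinite if $0<t<t_c$.
\end{cor}

\begin{proof}
By Bobkov and G\"otze \cite{bg}, the supremum is finite if and only if there is an $H>0$ such that $\bbp(\pm X_t\ge y+H)\le\frac12\bbp(\pm X_t\ge y)$ for all $y\ge0$ and both signs. Suppose that this holds, and take $K$ as in \eqref{onejump} at time $t$. For $H+K+1\le r\le x$,
$$\bbp(X_t\ge x-K-1)\le Ce^{-cr}\bbp(X_t\ge x-r)\le2Ce^{-cr}\bbp(|X_t-x|\le r).$$
The left tail is similar, so \eqref{onejump} gives $({\rm J}_t)$.

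Conversely, let $t>t_c$. Steps 2 and 3 apply with $Y=0$ and $Z=X_t$. The chains of Step 5 have bounded steps and end in a fixed bounded set. For $y$ large, a chain starting at distance $j$ to the right of $y$ thus makes at least $cj-C$ steps inside $[y,+\infty)$. Its first cell therefore has mass at most $C2^{-cj}\bbp(X_t\ge y)$. Summing over cells gives the tail condition for $y$ large, and increasing $H$ gives it for all $y\ge0$. The same applies to $-X_t$.
\end{proof}

To disprove concentration, we shall apply Lemma~\ref{growth} to half-spaces. It shows that $X_t$ does not concentrate if there are unit vectors $e_n$ and numbers $y_n\to+\infty$ with
\begin{equation}\label{plateau}
\sup_{r>0}\ \limsup_{n\to\infty}\ \frac{\bbp(\langle X_t,e_n\rangle\ge y_n-r)}{\bbp(\langle X_t,e_n\rangle\ge y_n)}<+\infty.
\end{equation}
Our next corollary shows that the transition in Theorem~\ref{main} does occur, and that it depends on the additive structure of the jumps.

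\begin{cor}\label{examples}
Let $X_t=G_t+Z_t$, where $G$ is a standard real Brownian motion and $Z$ is an independent compound Poisson process with L\'evy measure $\nu$. If $\nu=\sum_{n\ge1}e^{-n^2}\delta_{n^2}$, then $t_c=0$. If $\nu=\sum_{n\ge0}e^{-2^n}\delta_{2^n}$, then $1/e\le t_c\le1$.
\end{cor}

\begin{proof}
In both cases $\nu(B(x,1))\le Ce^{-x}$ for $x\ge2$. So $({\rm J}_s)$ holds as soon as $\bbp(Z_s=k)\ge ce^{-k}$ for all integers $k\ge0$: take $k=\lceil x-r\rceil$ and $G_s\in[0,1]$. For the squares, this lower bound holds for every $s>0$ by Lagrange's four square theorem. For the powers of two,
$$\bbp(Z_t=k)=e^{-t\nu(\bbr)}e^{-k}\sum\prod_i\frac{t^{n_i}}{n_i!},$$
the sum being over all $(n_i)$ with $\sum_in_i2^i=k$. The binary expansion of $k$ alone gives the lower bound at time $1$.

Now let $t<1/e$ and $k=2^n-j$, with $1\le j\le2^n$. Only indices $i<n$ occur, and $\sum_in_i$ is at least the number of binary ones of $k$, hence at least $n-j$. So $\bbp(Z_t=k)\le e^{-k}t^{n-j}e^n$, and
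$$\bbp(X_t\ge2^n-r)\le\bbp(Z_t\ge2^n)+e^{-2^n}(et)^n\sum_{j\ge1}(e/t)^j\,\bbp(G_t\ge j-r).$$
The series converges, and $\bbp(X_t\ge2^n)\ge\frac12\bbp(Z_t\ge2^n)\ge ce^{-2^n}$. With $y_n=2^n$, the upper limit in \eqref{plateau} is at most $2$.
\end{proof}

\begin{rem}
(i) Under (S), Theorem~\ref{main} shows that concentration at one time implies concentration at all later times. This does not follow from the stability of \eqref{poinc} under convolution, since by Corollary~\ref{examples} a short increment need not concentrate.

(ii) On the line, \eqref{poinc} is characterized by Muckenhoupt's criterion \cite{mu}. To use it one needs upper bounds on the tail and matching lower bounds on the density. For i.d.\ laws, such estimates usually rest on regularity of $\nu$ (see \cite{wy} for tail comparisons). In $({\rm J}_s)$, the law of $X_s$ enters only through lower bounds, and these are obtained by prescribing jumps. A single jump, for instance, gives $t_c=0$ whenever $m=1$ and $\nu$ has a density $k$ such that $e^{c|u|}k(u)$ is nonincreasing in $|u|$ on each half-line.

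(iii) The main new point is the replacement of jumps in Steps 2 and 3. Step 5 combines the usual decomposition of a mixture, as in \cite{bgmz}, with a path argument in the style of \cite{ds}.

(iv) One cannot weaken (S) to the existence of an absolutely continuous part of $\nu$. Let $X=N-S$, where $N$ is a Poisson variable and $S$ is an independent compound Poisson variable with jumps uniform on $[1,2]$. Then $\bbp(n-1<X<n)\le\bbp(N\ge n+1)=o(\bbp(X\ge n))$. Functions rising from $0$ to $1$ on $(n-1,n)$ thus contradict \eqref{poinc}, although $\nu$ has bounded support.
\end{rem}

We next determine which moment conditions force concentration. Let $g_1(r)=r\log r$, and let $g_m(r)=r^2$ for $m\ge2$.

\begin{thm}\label{moments}
{\rm (i)} Assume {\rm (S)} if $m=1$, and assume that $A$ is invertible if $m\ge2$. If, for some $c_0>0$,
\begin{equation}\label{mom}
\int_{\|u\|>1}e^{c_0g_m(\|u\|)}\nu(du)<+\infty,
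\end{equation}
then $X_t$ satisfies \eqref{cheeger}, and so concentrates, for every $t>0$.

{\rm (ii)} Let $\psi\ge0$ be a Borel function with $\liminf_{r\to\infty}\psi(r)/g_m(r)=0$. There is a L\'evy process in $\bbr^m$, with $A=I$ and
$$\int_{\|u\|>1}e^{\psi(\|u\|)+\lambda\|u\|}\nu(du)<+\infty\qquad\mbox{for all }\lambda>0,$$
such that $X_t$ concentrates for no $t>0$.
\end{thm}

\begin{proof}
(i) Fix $s>0$. It is enough to find $K$ such that
\begin{equation}\label{reach}
\bbp(\|X_s-u\|\le K)\ge e^{-c_0g_m(\|u\|)/2}
\end{equation}
for all $u$ of large norm in the support of $\nu$. Indeed, if $\|x\|$ is large and $B(x,1)$ meets this support, then
$$\nu(B(x,1))\le Ce^{-c_0g_m(\|x\|-1)}\le e^{-\|x\|}\,\bbp(\|X_s-x\|\le K+1).$$
So $({\rm J}_s)$ holds for every $s$, and Theorem~\ref{main} applies.

Let $m=1$. By symmetry we consider $u>0$, and we may assume that the support of $\nu$ is unbounded above. Choose $v>\max(1,4/c_0)$ with $\nu([v,v+1])>0$. The jumps of size in $[v,v+1]$ add up to $S_N$, where $(S_k)$ is a random walk with steps in $[v,v+1]$ and $N$ is an independent Poisson variable. The walk must visit $[u,u+v+1]$ at some time $k\le u/v+1$. Therefore
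$$\bbp(S_N\in[u,u+v+1])\ge\min_{k\le u/v+1}\bbp(N=k)\ge e^{-(u/v)\log u-Cu}.$$
The rest of $X_s$ is independent of $S_N$ and lies in a fixed interval with probability at least $1/2$. This gives \eqref{reach}.

Let $m\ge2$ and $0<\varepsilon<1/2$. Choose finitely many nonzero points $v_j$ of the support of $\nu$ whose directions are $\varepsilon$-dense among those of all its nonzero points. Given $u$, take $v_j$ with direction $\varepsilon$-close to that of $u$, and let $k=\lfloor\|u\|/\|v_j\|\rfloor$. Consider the event that exactly $k$ jumps fall in $B(v_j,\varepsilon\|v_j\|)$ and that the rest of the non-Gaussian part has norm at most $C_\varepsilon$. For a suitable $C_\varepsilon$, its probability is at least $e^{-C_\varepsilon\|u\|\log\|u\|}$. On this event, the non-Gaussian part of $X_s$ is within $3\varepsilon\|u\|$ of $u$, if $\|u\|$ is large. The Gaussian part then brings $X_s$ into $B(u,1)$ with probability at least $e^{-C\varepsilon^2\|u\|^2}$, where $C$ depends only on $sA$. For $\varepsilon$ small this gives \eqref{reach}.

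(ii) We add to a standard Brownian motion a compound Poisson process with L\'evy measure $\nu=\sum_nw_n\delta_{x_n\xi_n}$, where the $\xi_n$ are unit vectors. If $m=1$, let $\xi_n=e_n=1$. If $m\ge2$, let $\xi_n=(\cos\frac1n,\sin\frac1n,0,\dots,0)$, and choose a unit vector $e_n$ with $\langle\xi_k,e_n\rangle\le0<\langle\xi_n,e_n\rangle$ for all $k<n$.

Suppose that the first $n-1$ atoms have been chosen, and let $X^{(n)}$ be the process built with these only. There is a $\beta_n>0$ such that
$$\bbp(\langle X^{(n)}_t,e_n\rangle\ge y)\le e^{-\beta_ng_m(y)}\qquad\mbox{for }t\le n\mbox{ and }y\mbox{ large}.$$
For $m=1$ this is Chernoff's bound, the jumps being bounded. For $m\ge2$ it is the Gaussian tail bound, since no jump increases $\langle\cdot,e_n\rangle$. Set $y_n=x_n\langle\xi_n,e_n\rangle$ and $w_n=e^{-\beta_ng_m(y_n/2)}$. By the assumption on $\psi$, we can choose $x_n$ so large that the above bound applies at $y_n/2$ and, with $w_0=1$,
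$$y_n\ge n,\qquad w_n\le w_{n-1}/2,\qquad w_n\le e^{-\psi(x_n)-nx_n}.$$
The required integrals are then finite. For $n\ge t$, a jump of index at least $n$ occurs by time $t$ with probability at most $2tw_n$. Hence
\begin{equation}\label{gap}
\tfrac12te^{-t\nu(\bbr^m)}w_n\le\bbp(\langle X_t,e_n\rangle\ge y_n)\le\bbp(\langle X_t,e_n\rangle\ge y_n/2)\le(1+2t)w_n,
\end{equation}
and \eqref{plateau} holds.
\end{proof}

\begin{rem}
Houdr\'e, Marchal and Reynaud-Bouret \cite{hmr} obtained dimension free concentration for $\ell^p$ norms, $2\le p<\infty$, under exponential moments. They asked whether an assumption such as convexity is needed for general Lipschitz functions. The example with $m=1$ shows that convexity would not suffice. By \eqref{gap}, the maximum of $\lfloor1/w_n\rfloor$ copies of $X_t$ is at least $y_n$, and is less than $y_n/2$, each with probability bounded away from $0$. Yet the maximum is convex, with $a=b=1$. To stay within their setting $A=0$, replace the Brownian motion by a compound Poisson process with jumps uniform on $[0,1]$. The proof is unchanged, and (S) still holds.
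\end{rem}

We now return to real components. The rate $x/b$ in \eqref{tworate} misses the Poisson type behavior which is central in \cite{h,hr}. Under \eqref{mom}, the full rate dictated by the L\'evy measure can be recovered. Let
$$\Psi(\lambda)=\frac{A\lambda^2}2+\int_\bbr(e^{\lambda|u|}-1-\lambda|u|)\,\nu(du),\qquad h=\Psi',\qquad\lambda\ge0.$$

\begin{thm}\label{sharp}
Let $X\sim ID(\gamma,A,\nu)$ be real and satisfy {\rm (S)}. Assume that $\int_{|u|>1}e^{c_0|u|\log|u|}\nu(du)<+\infty$ for some $c_0>0$. There is a constant $C$, depending only on the law of $X$, such that for every $d$ and every $(a,b)$-Lipschitz $f:\bbr^d\to\bbr$,
\begin{equation}\label{laplace}
\log\bbe e^{\lambda(f(\bX)-\bbe f(\bX))}\le\frac{Ca^2}{b^2}\,\Psi(\lambda b),\qquad\lambda\ge0.
\end{equation}
Consequently, for all $x>0$,
\begin{equation}\label{tail}
\bbp(f(\bX)-\bbe f(\bX)\ge x)\le\exp\left(-\frac{Ca^2}{b^2}\int_0^{bx/(Ca^2)}h^{-1}(s)\,ds\right).
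\end{equation}
\end{thm}

\begin{proof}
Let $T$ be the nondecreasing map which sends the measure $\frac12e^{-|\xi|}d\xi$ to the law of $X$. By Theorem~\ref{moments}, $X$ satisfies \eqref{cheeger}, and on the line this is equivalent to $T$ being Lipschitz \cite{bh}. Let $\Lambda$ be its Lipschitz constant. Translating $X$, we assume that $T(0)=0$. Note that $\Psi(\lambda)/\lambda^2$ is nondecreasing and at least $\frac12\Var X$. In particular, $\lambda\le C(1+\Psi(\lambda))$.

\smallskip
\emph{Step 1: overshoots.} We show that, for all $x,\lambda\ge0$,
\begin{equation}\label{over}
\bbe\left[e^{\lambda(X-x)};X>x\right]\le e^{C(1+\Psi(\lambda))}\,\bbp(X>x).
\end{equation}
Write $X=Z_1+W_1$, where the L\'evy process $Z$ collects the jumps in $(R,+\infty)$, $R\ge1$, and $W$ is the rest. If the support of $\nu$ is bounded above, take $R$ so that $Z=0$. Otherwise take $R=v+1$, with $v$ as in the proof of \eqref{reach}. That proof applies to $W_1$, and it gives $\bbp(W_1>z)\ge ce^{-c_0z\log^+z}$ for $z\ge0$. Hence
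\begin{equation}\label{ratio}
\nu((z+w,+\infty))\le Ce^{-c_0w\log w}\,\bbp(W_1>z),\qquad z\ge0,\ w\ge R.
\end{equation}

We run $Z$ first and $W$ afterwards. Let $\Xi_r=Z_r$ for $r\le1$, and let $\Xi_r=Z_1+W_{r-1}$ for $1\le r\le2$. There is a $K>0$ such that, for all $r$,
$$\bbp(\Xi_2-\Xi_r>-K)\ge1/2,\qquad\bbe e^{\lambda(\Xi_2-\Xi_r)}\le e^{K\lambda+\Psi(\lambda)}.$$
Let $y=x+K$, let $\tau$ be the first passage time of $\Xi$ above $y$, and let $O=\Xi_\tau-y$. The strong Markov property gives $\bbp(\tau\le2)\le2\bbp(X>x)$, and
$$\bbe\left[e^{\lambda(X-x)};X>x\right]\le e^{K\lambda}\bbp(X>x)+e^{2K\lambda+\Psi(\lambda)}\,\bbe\left[e^{\lambda O};\tau\le2\right].$$
If $Z=0$, then $O\le R$ and \eqref{over} follows. Otherwise, for $w\ge R$, only a jump of $Z$ can produce $O>w$. The compensation formula, \eqref{ratio} and $Z_r\le Z_1$ give
\begin{align*}
\bbp(\tau\le2,\ O>w)&\le\bbe\int_0^1{\bf 1}_{Z_r\le y}\,\nu((y-Z_r+w,+\infty))\,dr\\
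&\le Ce^{-c_0w\log w}\,\bbp(X>x).
\end{align*}
Since $\nu$ now charges $(1/c_0,+\infty)$,
$$\sup_{w>0}\left((\lambda+1)w-c_0w\log w\right)=c_0e^{(\lambda+1)/c_0-1}\le C(1+\Psi(\lambda)).$$
Integrating the tail of $O$ against $\lambda e^{\lambda w}dw$ proves \eqref{over}.

For $0\le\xi<\xi'$, we have $\bbp(X>T(\xi))\le e^{-\xi}/2$ and $\bbp(X\ge T(\xi'))\ge e^{-\xi'}/2$. We use \eqref{over} at $x=T(\xi)$, do the same for $-X$, and split at $0$ if necessary. This gives, for all real $\xi,\xi'$ and all $\lambda\ge0$,
\begin{equation}\label{modulus}
\lambda|T(\xi)-T(\xi')|\le|\xi-\xi'|+C(1+\Psi(\lambda)).
\end{equation}

\smallskip
\emph{Step 2: comparison with Talagrand's cost.} For $0<\varepsilon<1$ and $r\ge0$, let $w_\varepsilon(r)=(\varepsilon^{-1}-1)(e^{-\varepsilon r}-1+\varepsilon r)$. For $0\le q\le1$, the supremum over $z\ge0$ of $qz-(e^{-z}-1+z)$ is $q+(1-q)\log(1-q)\le q^2$. Thus
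\begin{equation}\label{cost}
(1-\varepsilon)qr\le w_\varepsilon(r)+q^2/\varepsilon.
\end{equation}
Let $L>0$ and $\kappa=\Psi(L)/L^2$. We claim that there is an $\varepsilon=\varepsilon(L)$ such that, with $C$ independent of $L$,
\begin{equation}\label{claim}
p\,|T(\xi)-T(\xi')|\le w_\varepsilon(|\xi-\xi'|)+C\kappa p^2,\qquad0\le p\le L.
\end{equation}
As $\kappa$ is bounded below, the case $L<1$ follows from the case $L=1$.

Let $L\ge1$. If $\nu$ has bounded support, let $U\ge1$ be a fixed bound on the jumps. Otherwise, let $U=e^{(L+1)/c_0}$. In both cases,
$$\int_{|u|>U}e^{(L+1)|u|}\nu(du)\le C,\qquad L^3U\le C\Psi(L).$$
The second bound holds because $\Psi(L)\ge cL^3$ always, and $\Psi(L)\ge ce^{2L/c_0}$ for unbounded support. Let $L'=L+1/U$. For $|u|\le U$, the identity $e^z-1-z=z^2\int_0^1(1-q)e^{qz}dq$ shows that passing from $L$ to $L'$ multiplies the integrand of $\Psi$ by at most $4e$. Hence $\Psi(L')\le C\Psi(L)$. Take $\varepsilon=1-L/L'=1/(LU+1)$, so that $2\le1/\varepsilon\le C\kappa$.

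If $p\le1/(2\Lambda)$, then \eqref{claim} follows from the Lipschitz bound on $T$ and from \eqref{cost} with $q=p\Lambda/(1-\varepsilon)$. If $p>1/(2\Lambda)$, use \eqref{modulus} with $\lambda=p/(1-\varepsilon)=pL'/L$, and \eqref{cost} with $q=1$. The left side of \eqref{claim} is then at most
$$w_\varepsilon(|\xi-\xi'|)+\frac1\varepsilon+C+C\frac{p^2}{L^2}\Psi(L'),$$
and \eqref{claim} follows since $1\le4\Lambda^2p^2$.

\smallskip
\emph{Step 3: conclusion.} By truncation and mollification, we may assume that $f$ is smooth and bounded. Let $L=\lambda b$ and $g(\xi)=\lambda f(T(\xi_1),\dots,T(\xi_d))$. The mean value theorem gives $g(\xi)-g(\xi')\le\sum_kp_k|T(\xi_k)-T(\xi_k')|$, with $0\le p_k\le L$ and $\sum_kp_k^2\le\lambda^2a^2$. By \eqref{claim},
$$g(\xi)-g(\xi')\le\sum_{k=1}^dw_\varepsilon(|\xi_k-\xi_k'|)+C\kappa\lambda^2a^2.$$
Let $\mu$ be the product of $d$ symmetric exponential laws. Talagrand's transportation inequality \cite[Theorem 1.2]{t2} states that any probability measure $P$ can be coupled with $\mu$ so that the mean of the last sum is at most the relative entropy of $P$ with respect to $\mu$. For $dP=e^gd\mu/\int e^gd\mu$, this entropy is $\int g\,dP-\log\int e^gd\mu$. We get $\log\int e^gd\mu-\int g\,d\mu\le C\kappa\lambda^2a^2$, which is \eqref{laplace}. Chernoff's bound then gives \eqref{tail}.
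\end{proof}

\begin{cor}\label{bennett}
Let $X$ be real and i.d., satisfy {\rm (S)}, and have its L\'evy measure carried by $[-R,R]$. There is a $C$, depending only on the law of $X$, such that for every $d$, every $(a,b)$-Lipschitz $f$ and all $x>0$,
$$\bbp(f(\bX)-\bbe f(\bX)\ge x)\le\exp\left(-\frac{Ca^2}{b^2R^2}\,\ell\left(\frac{bRx}{Ca^2}\right)\right),$$
where $\ell(u)=(1+u)\log(1+u)-u$.
\end{cor}

\begin{proof}
Insert $\Psi(\lambda)\le R^{-2}(e^{\lambda R}-1-\lambda R)\Var X$ in \eqref{laplace}, and optimize in $\lambda$.
\end{proof}

\begin{rem}
(i) For $A=0$, \eqref{tail} is the first inequality of \cite[Corollary 2]{hr}, with the parameter $\tilde a^2$ of that result replaced by $Ca^2$. That parameter can be as large as $da^2$. Unlike in Theorems 2 and 3 of \cite{hr}, no term $a\sqrt d$ is added to the mean. In Corollary~\ref{bennett} the exponent is of order $x^2/a^2$ for small $x$. For large $x$ it is equivalent to $x\log x/(bR)$, which does not involve $C$.

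(ii) If $X$ has no negative jumps and $f(x)=b(x_1+\dots+x_k)$, so that $a^2=kb^2$, then \eqref{laplace} is an equality with $C=1$. By Theorem~\ref{moments}(ii), no weight $e^{\psi(|u|)}$ with $\psi(r)=o(r\log r)$ can replace the moment hypothesis of Theorem~\ref{sharp}.

(iii) Transporting an inequality from the exponential law is an idea of Maurey \cite{ma}. Gozlan \cite{go} showed that overshoots control the resulting cost, up to a dilation. The additions here are the estimate \eqref{over} and the choice of $\varepsilon$, which avoids any constant inside $\Psi$.
\end{rem}

The constants obtained so far depend on the law, hence on $m$. In the presence of a standard Gaussian part, a stronger moment condition gives a bound which is also free of $m$, with no independence between the coordinates.

\begin{thm}\label{dependent}
Let $X\sim ID(\gamma,I,\nu)$ in $\bbr^m$, let $K\ge0$, and assume that
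$$V_K=\sup_{\|e\|=1}\int\langle u,e\rangle^2\,e^{(\|u\|-K)_+^2/2}\,\nu(du)<+\infty.$$
Then, with $C_K$ depending only on $K$,
$$\Var f(X)\le C_K(1+V_K)\,\bbe\|\nabla f(X)\|^2.$$
Conversely, let $\limsup_{r\to\infty}(r^2/2-\psi(r))/r=+\infty$. Even for $m=1$, the condition $\int u^2e^{\psi(|u|)}\nu(du)\le1$ then implies no uniform bound on the Poincar\'e constant.
\end{thm}

\begin{proof}
By weak approximation and translation, we may assume that $X=G+Z_1$. Here $G$ is standard Gaussian, and $Z$ is an independent compound Poisson process with jump measure $N$. Let $F(y)=\bbe f(y+G)$ and $v=\Var F(Z_1)$. The Gaussian Poincar\'e inequality gives $\Var f(X)\le\bbe\|\nabla f(X)\|^2+v$, so it remains to bound $v$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $u\ne0$, set $r=\|u\|$, $\hat u=u/r$, $z=\langle G,\hat u\rangle$, and
$$\alpha_u=\frac{\Phi(z)-\Phi(z-r)}{\varphi(z)}\,{\bf 1}_{z\le r-K},\qquad\beta_u=\frac{\Phi(z+r)-\Phi(z)}{\varphi(z)}\,{\bf 1}_{z>-K}.$$
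Integrating $\nabla F$ from $y$ to $y+u$ replaces the Gaussian weight in the direction $\hat u$ by $\int_0^r\varphi(z-q)\,dq=\Phi(z)-\Phi(z-r)$. Cutting this weight at $r-K$ and translating its upper part by $r$, we get
\begin{equation}\label{flux}
F(y+u)-F(y)=\bbe\left[\alpha_u\langle\nabla f(y+G),\hat u\rangle+\beta_u\langle\nabla f(y+u+G),\hat u\rangle\right].
\end{equation}
If $r\le1$, both $\alpha_u$ and $\beta_u$ are at most $re^{|z|}$. If $r>1$, then
$$\bbe\beta_u^2\le\int_{-K}^\infty\frac{(1-\Phi)^2}\varphi,\qquad\bbe\alpha_u^2\le\int_{-\infty}^0\frac{\Phi^2}\varphi+\int_0^{(r-K)_+}\frac1\varphi.$$
With $\omega(u)=r^2e^{(r-K)_+^2/2}$, we thus have in all cases $\bbe\beta_u^2\le C_K$ and $\bbe(\alpha_u+\beta_u)^2\le C_K\omega(u)$.

Let $F_t(y)=\bbe F(y+Z_{1-t})$ and $\zeta(t,u)=F_t(Z_{t-}+u)-F_t(Z_{t-})$. All the integrals below are over $[0,1]\times\bbr^m$, and $dn=dt\,\nu(du)$. By It\^o's formula, $F(Z_1)-\bbe F(Z_1)=\int\zeta\,d(N-n)$. Hence
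$$v=\bbe\int\zeta^2\,dn=\bbe\int\zeta(t,u)\,(F(Z_1+u)-F(Z_1))\,dn.$$
Insert \eqref{flux}, and apply the Mecke formula to the term containing $\beta_u$. Adding a point at $(t,u)$ does not change $\zeta(t,u)$, so $v=\bbe\langle\nabla f(X),I_1+I_2\rangle$, where
$$I_1=\int\zeta\,(\alpha_u+\beta_u)\,\hat u\,dn,\qquad I_2=\int\zeta\,\beta_u\,\hat u\,d(N-n).$$
Testing $I_1$ against unit vectors, the Cauchy--Schwarz inequality gives
$$\|I_1\|^2\le V_K\int\zeta^2\,\frac{(\alpha_u+\beta_u)^2}{\omega(u)}\,dn.$$
As $G$ is independent of $N$, we get $\bbe\|I_1\|^2\le C_KV_Kv$, and also $\bbe\|I_2\|^2=\bbe\int\zeta^2\beta_u^2\,dn\le C_Kv$. Therefore $v\le2C_K(1+V_K)\,\bbe\|\nabla f(X)\|^2$.

For the converse, fix $k>0$. There are arbitrarily large $r$ for which $w=e^{-(r-k)^2/2}$ satisfies $wr^2e^{\psi(r)}\le1$. Let $\nu=w\delta_r$ and $X=G+Z_1$. Then $\bbp(X>r-k)\le2w\le1/2$ and $\bbp(X\ge r)\ge w/4$. A function rising from $0$ to $1$ on $(r-k,r)$, with slope at most $2/k$, shows that the Poincar\'e constant is at least $k^2/64$.
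\end{proof}

\begin{rem}
If the jumps are bounded by $R$, then $1+V_R$ is the largest eigenvalue of the covariance matrix of $X$. Linear functions thus attain the Poincar\'e constant up to a factor depending only on $R$. By contrast, \eqref{nonlocal} bounds the variance of a 1-Lipschitz function by the trace of this matrix. The dimension free Poincar\'e inequalities of \cite{bgmz,ccn} for Gaussian convolutions require the other summand to be bounded or subgaussian, which a nonzero L\'evy measure rules out.
\end{rem}

Three points remain open. Theorem~\ref{main} does not decide what happens at $t=t_c$. Hypothesis (S) is only a convenient sufficient form of smoothing, and it leaves out, for instance, absolutely continuous laws with $A=0$ and a purely atomic L\'evy measure. Finally, the constant of Theorem~\ref{sharp} is not explicit, and a usable expression for it in terms of $\nu$ would be of interest for the statistical applications described in \cite{hr,hmr}.

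\end{document}
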